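\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand\cP{\mathcal{P}}
\newcommand\cQ{\mathcal{Q}}
\newcommand\cX{\mathcal{X}}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\KL{\mathrm{KL}}
\newcommand\klin{k_{\mathrm{lin}}}
\newcommand\klow{k_{\mathrm{low}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\title{Which Noise Prevents Overfitting?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jung et al.\ reduced generalization in adaptive data analysis to \emph{posterior sensitivity}, which they bounded using differential privacy. We ask what the posterior sensitivity of noise addition actually is when the noise has an arbitrary density. The answer is governed by $h(t)$, the squared Hellinger distance by which a shift of size at most $t$ can move the noise. On $n$ records, privacy lasts for $\Theta(1/h(1/n))$ queries. We show, under a mild regularity condition, that moving the posterior by $\alpha$ takes $\Theta(\alpha^2 n/h(1/\sqrt n))$ adaptive linear queries. For low sensitivity queries we give a different formula, which is tight up to one logarithmic factor and often up to a constant.

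For Gaussian noise these thresholds have the same order in $n$, but in general they are polynomially far apart. Uniform noise, or equivalently rounding to a randomly shifted grid, loses its privacy after $O(n)$ queries and can be overfit with $O(n\log n)$ low sensitivity queries. Yet it withstands $\Theta(n^{3/2})$ linear queries. Every exponent in $(1,2]$ occurs for some noise, and a density withstands $\Omega(n^2)$ linear queries if and only if its Fisher information is finite.
\end{abstract}

\section{Introduction}

An analyst who chooses each question after seeing the earlier answers can overfit a dataset. The most basic defense is to add independent noise to every answer. With Gaussian or Laplace noise, $n$ records support about $n^2$ adaptive queries \cite{DFHPRR15,BNSSSU16}, and on unrestricted domains no mechanism supports many more \cite{HU14,SU15}.

Jung, Ligett, Neel, Roth, Sharifi-Malvajerdi and Shenfeld \cite{JLNRSS20} isolated what the noise has to accomplish. A sample-accurate mechanism generalizes as long as conditioning on the transcript barely changes the expectation of any query asked. They called this property \emph{posterior sensitivity} and derived it from differential privacy. The resulting bounds are essentially the same for linear queries, which are averages over the records, and for the larger class of low sensitivity queries.

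Privacy is only a sufficient condition here, so we ask: \emph{for a given noise distribution, how many queries does it really take to move the posterior, and does it matter whether they are linear?} The question is already interesting for uniform noise. Its sharp edges allow two neighboring datasets to be told apart in $O(n)$ queries, after which arguments based on the stability of a single record say nothing. To our knowledge, no guarantee beyond $O(n)$ queries was known for it.

We answer the question in Theorems \ref{thm:lin} and \ref{thm:low}, and Table \ref{tab} lists some consequences. For constant $\alpha$ they are easy to summarize. If the noise in a row of the table preserves privacy for $k$ queries, then it withstands
\[
\text{about } \max\{n,k\} \text{ low sensitivity queries, and about } n\sqrt{k} \text{ linear queries.}
\]
So for low sensitivity queries, privacy accounts for essentially all of the gain over sample splitting. For linear queries it does so only in the familiar first row. The extra protection is visible at moderate dataset sizes: with $n=10^5$, uniform noise provably answers more than $5{,}500$ adaptive linear queries to within $0.1$ with probability $0.95$. The bound of \cite{JLNRSS20} for the Gaussian mechanism certifies about $150$ (Section \ref{sec:app}).

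\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c|c|c}
Noise density & $h(t)$ & Privacy & Low sensitivity & Linear\\ \hline
Gaussian, Laplace & $t^2$ & $n^2$ & $\alpha^2n^2$ & $\alpha^2n^2$\\
$\propto(1-z^2)^{\gamma-1}$ on $(-1,1)$, $1<\gamma<2$ & $t^\gamma$ & $n^\gamma$ & $(\alpha n)^\gamma$ & $\alpha^2n^{1+\gamma/2}$\\
Uniform, truncated Gaussian & $t$ & $n$ & $\alpha n$ to $\alpha n\log n$ & $\alpha^2n^{3/2}$\\
$\propto(1-z^2)^{\gamma-1}$ on $(-1,1)$, $0<\gamma<1$ & $t^\gamma$ & $n^\gamma$ & $\alpha^{2-\gamma}n$ & $\alpha^2n^{1+\gamma/2}$
\end{tabular}
\caption{The number of queries needed to distinguish neighboring datasets (privacy), and to move the posterior by $\alpha$ (last two columns). Entries are upper and lower bounds, up to constants depending on the noise.}
\label{tab}
\end{table}

\subsection{Proof Techniques}

\paragraph{Prior Work}
The standard analyses of noise addition measure the effect of one record on the transcript \cite{DFHPRR15,BNSSSU16,FS18,JLNRSS20}. They therefore see the noise at scale $1/n$. Blanc \cite{Bla23}, building on Feldman and Steinke \cite{FS18}, analyzed subsampling mechanisms by leaving out a random half of the dataset. This bounds the mutual information between dataset and transcript, which in turn bounds bias \cite{RZ16,XR17}.

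\paragraph{Our Approach}
We first show that a noisy answer reveals only about $h(t)$ nats to someone who can already predict the query to within $t$. The proof is a chaining argument in the tradition of \cite{HO97,YB99}. It applies even when distinct shifts of the noise are at infinite KL divergence. For linear queries we combine it with Blanc's idea: a random half of the records predicts the query to within $1/\sqrt n$, whatever the analyst has learned. For the matching attack we use the resampling lemma of \cite{JLNRSS20} in the opposite direction. As long as a resampled dataset is far from the true one, a random query reveals $\Omega(h(1/\sqrt n))$ nats, and this cannot go on for long.

Low sensitivity queries behave differently because information compounds. We give an attack in which an analyst who knows $j$ well-chosen bits can ask about the next $j$ bits with a signal proportional to $j$. We then show that no analyst does much better, by following the information revealed about blocks of roughly $j/\alpha^2$ records. The attack searches for the best of many attributes by querying differences of maxima. Such queries were used for private selection with Gaussian noise in \cite{Ste25,LM25}. What we exploit is that, on random data, the best attribute's lead grows as the search proceeds.

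\subsection{Further Related Work}
Dagan and Kur \cite{DK22} designed bounded noise that vanishes smoothly at the ends of its support, so that it remains private for about $n^2$ queries. Ligett and Shenfeld \cite{LS19} characterized adaptive generalization by a stability property of the posterior, and later gave variance-dependent guarantees for noise addition \cite{SL23}. The lower bounds of \cite{HU14,SU15,NSSSU18} apply to broad classes of mechanisms, and so do not distinguish one noise distribution from another. Gribelyuk et al.\ \cite{GLLMWYZ26} recently obtained the nearly optimal sample complexity $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ for linear queries, using a mechanism that reweights the sample. Cohen et al.\ \cite{CKMSST26} study whether a mechanism must be randomized at all. Finally, the function $h$ is classical in the estimation of a location parameter \cite{IH81}.

\section{Preliminaries}\label{sec:prelim}

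A dataset $S\sim\cP^n$ consists of $n$ independent records from a distribution $\cP$ on a domain $\cX$. A query $q:\cX^n\to[0,1]$ has \emph{low sensitivity} if changing one record changes it by at most $1/n$. It is \emph{linear} if $q(S)=\frac1n\sum_l q(S_l)$ for a function $q:\cX\to[0,1]$. For a distribution $\mathcal D$ on datasets or records, $q(\mathcal D)$ denotes the expectation of $q$.

Fix a probability density $f$ on $\R$, and write $f_x=f(\cdot-x)$. The mechanism answers $q_i$ with $a_i=q_i(S)+Z_i$, where the $Z_i\sim f$ are independent. The analyst may know $\cP$ and $f$, and chooses each query using the earlier answers. The transcript is $\Pi=((q_1,a_1),\dots,(q_k,a_k))$, and $\cQ_\pi$ is the posterior distribution of $S$ given $\Pi=\pi$. We will use the \emph{Bayesian Resampling Lemma} of \cite{JLNRSS20}: if $S'\sim\cQ_\Pi$, then $(S',\Pi)$ has the same distribution as $(S,\Pi)$.

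\begin{definition}
After $k$ queries, let the analyst name a test query $q^\star$. The \emph{posterior shift} is $\E|q^\star(\cQ_\Pi)-q^\star(\cP^n)|$. We write $\klin(\alpha)$ for the least $k$ at which some $\cP$ and some analyst achieve posterior shift at least $\alpha$ with linear queries, and $\klow(\alpha)$ for the same quantity with low sensitivity queries.
\end{definition}

The test may be the asked query whose expectation moved most. So if $k$ is below the relevant threshold, Markov's inequality gives $\Pr[\max_i|q_i(\cQ_\Pi)-q_i(\cP^n)|\ge\alpha/\delta]\le\delta$. This is $(\alpha/\delta,\delta)$-posterior sensitivity in the sense of \cite{JLNRSS20}. In the other direction, the posterior shift is at least the \emph{bias} $\E[q^\star(S)-q^\star(\cP^n)]$, and both of our attacks end with a linear query of bias at least $\alpha$. When bounding the shift from above, we may fix the analyst's coins.

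Let $H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2\in[0,2]$. Recall that $H$ is a metric, that $H^2$ is convex, and that $H^2\le\KL$. Information is measured in nats.

\begin{definition}
The \emph{Hellinger modulus} of $f$ and its dyadic sum are
\[
h(t)=\max_{|u|\le t}H^2(f,f_u),\qquad h^*(t)=\sum_{l\ge0}h(2^{-l}t).
\]
We call $f$ \emph{regular} if there is a constant $K$ with $h^*(t)\le Kh(t)$ for all $t\le1$.
\end{definition}

A density with $h(t)=\Theta(t^\gamma)$ for some $\gamma>0$ is regular, and this covers all of Table \ref{tab}. We say that $f$ has \emph{finite Fisher information} if $\sqrt f$ has a square-integrable weak derivative. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. The next lemma is proved in Appendix \ref{app:prelim}.

\begin{lemma}\label{lem:h}
Every density $f$ satisfies the following.
\begin{enumerate}
\item For all $\lambda\ge0$ we have $h(\lambda t)\le(1+\lambda)^2h(t)$, and likewise for $h^*$.
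\item If $z\in\R^m$ and $v$ is uniform on $[-1,1]^m$, then $\E H^2(f,f_{\langle v,z\rangle})\ge c\,h(\|z\|_2)$.
\item If $f$ has finite Fisher information, then $h(t)=\Theta(t^2)$ for $t\le1$. Otherwise $h(t)/t^2\to\infty$ as $t\to0$.
\end{enumerate}
\end{lemma}

\section{The Posterior Sensitivity of Noise Addition}

\subsection{A General Bound on What an Answer Reveals}

We would like to compare the true answer with one simulated from a prediction of the query. Adding the same noise to the prediction does not work, since for uniform noise $\KL(f_x\|f)=\infty$ whenever $x\neq0$. The simulator should use slightly blurred noise instead.

\begin{lemma}\label{lem:one}
There is an absolute constant $C_1$ with the following property. For every $t>0$ there is a positive density $g$ such that for all $x\in\R$,
\[
\KL(f_x\|g)\le C_1h^*(t)\,w\ln w,\qquad\text{where } w=e+x^2/t^2 .
\]
\end{lemma}

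\begin{proof}
Let $\kappa(u)=\frac{2}{\pi t}(1+u^2/t^2)^{-2}$, a density with second moment $t^2$, and let $g=f*\kappa$. Fix $x$, and let $U_l$ be the uniform density on $[x,x+2^{-l}t]$. On the support of $U_0$ we have $1+u^2/t^2\le2w$, so $\kappa\ge U_0/(2\pi w^2)$. With $m=\lceil\log_2(2\pi w^2)\rceil$ we can therefore write $\kappa=2^{-m}U_0+(1-2^{-m})\kappa'$ for a density $\kappa'\le2\kappa$. Define
\[
\kappa_l=2^{l-m}U_0+(1-2^{l-m})\kappa'\quad(0\le l\le m),\qquad \kappa_{m+l}=U_l\quad(l\ge0),\qquad g_l=f*\kappa_l .
\]
Then $g_0=g$, $g_{l+1}\le2g_l$, and $g_l\to f_x$ in $L^1$. By convexity and Lemma \ref{lem:h}(1),
\[
H^2(g_l,f_x)\le\int h(|u-x|)\kappa_l(u)\,du\le\epsilon_l,
\]
where $\epsilon_l=Cw\,h(t)$ for $l<m$ and $\epsilon_{m+l}=h(2^{-l}t)$ for $l\geq 0$. This sequence is nonincreasing, so $H^2(g_l,g_L)\le4\epsilon_l$ whenever $L>l$.

Fix $L>l$. On the set where $g_l>0$, which carries $g_L$, let $\phi=\sqrt{g_{l+1}/g_l}-1\in[-1,1]$. We have $\ln(g_{l+1}/g_l)\le2\phi$ and $\int g_l\phi\le0$. Expanding $g_L=g_l+2\sqrt{g_l}(\sqrt{g_L}-\sqrt{g_l})+(\sqrt{g_L}-\sqrt{g_l})^2$ and applying Cauchy--Schwarz to the middle term gives
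\[
\int g_L\ln\frac{g_{l+1}}{g_l}\le2\int g_L\phi\le4H(g_l,g_{l+1})H(g_l,g_L)+2H^2(g_l,g_L)\le24\epsilon_l .
\]
Summing over $l<L$ yields $\KL(g_L\|g)\le24(Cmw\,h(t)+h^*(t))$. Now let $L\to\infty$, and use the lower semicontinuity of $\KL$ and $m\le C\ln w$.
\end{proof}

Thus an observer who can predict the queries learns little from their answers.

\begin{lemma}\label{lem:predict}
Let $W$ be a random variable such that $(S,W)$ is independent of the noise and the analyst's coins. Let $\hat q_i$ be a function of $W$ and $(q_1,a_1,\dots,q_i)$. If $\E(q_i(S)-\hat q_i)^4\le3t^4$ for every $i$, then $I(S;\Pi\mid W)\le C_2\,k\,h^*(t)$ for an absolute constant $C_2$.
\end{lemma}

\begin{proof}
Given $W$, simulate the interaction by answering $q_i$ with $\hat q_i$ plus noise drawn from $g$. The simulated transcript has a distribution that depends only on $W$. So $I(S;\Pi\mid W)$ is at most the expected KL divergence of the law of $\Pi$ given $(S,W)$ from that distribution. By the chain rule this equals $\sum_i\E\,\KL(f_{q_i(S)-\hat q_i}\|g)$. Apply Lemma \ref{lem:one} and $w\ln w\le w^2$.
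\end{proof}

\subsection{Linear Queries}

\begin{theorem}[Linear Queries]\label{thm:lin}
For every density $f$ and all $C/\sqrt n\le\alpha\le c$,
\[
\frac{c\,\alpha^2n}{h^*(1/\sqrt n)}\le\klin(\alpha)\le\frac{C\alpha^2n\ln(1/\alpha)}{h(1/\sqrt n)} .
\]
If $h^*(t)\le Kh(t)$ for all $t\le1/\sqrt n$, then $\ln(1/\alpha)$ can be replaced by $K\ln(2K)$. In particular, every regular $f$ has $\klin(\alpha)=\Theta(\alpha^2n/h(1/\sqrt n))$.
\end{theorem}

The theorem is the combination of the next two lemmas. The first reveals a random half of the dataset, as in \cite{Bla23}.

\begin{lemma}\label{lem:linupper}
For every $\cP$ and every analyst asking $k$ linear queries, with a linear test,
\[
\E\big(q^\star(\cQ_\Pi)-q^\star(\cP)\big)^2\le C_2\,k\,h^*(1/\sqrt n)/n .
\]
\end{lemma}

\begin{proof}
For a fixed set $A\subseteq[n]$, the chain rule and the independence of the records give
\[
I(S;\Pi)=I(S_A;\Pi)+I(S_{A^c};\Pi\mid S_A)\le I(S_A;\Pi\mid S_{A^c})+I(S_{A^c};\Pi\mid S_A).
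\]
Averaging over a uniformly random $A$ shows that $I(S;\Pi)\le2I(S;\Pi\mid W)$ for $W=(A,S_A)$. Let $\hat q_i=\frac2n\sum_{l\in A}q_i(S_l)$. Then $q_i(S)-\hat q_i=\frac1n\sum_l\pm q_i(S_l)$, where the signs are uniform and independent of $(S,\Pi)$. Its fourth moment is at most $3/n^2$, so Lemma \ref{lem:predict} gives $I(S;\Pi)\le2C_2kh^*(1/\sqrt n)$.

Hoeffding's lemma and the Donsker--Varadhan inequality give $(q(\cQ)-q(\cP))^2\le\KL(\cQ\|\cP^n)/(2n)$ for every linear $q$ and every distribution $\cQ$ on datasets. Since $\E\,\KL(\cQ_\Pi\|\cP^n)=I(S;\Pi)$, the lemma follows.
\end{proof}

The second lemma shows that random queries are essentially the best attack, whatever the noise.

\begin{lemma}\label{lem:linattack}
With as many queries as the upper bounds of Theorem \ref{thm:lin} allow, an analyst can find a linear test of bias at least $\alpha$. The queries before the test are linear and non-adaptive.
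\end{lemma}

\begin{proof}
Let $m=\lceil64\alpha^2n\rceil\le n$, and let $\cP$ be uniform on $[m]\times\{\pm1\}$. Let $Y_l$ be the sum of the signs of the records with label $l$. Then $\E Y_l^2=n/m$ and $\E Y_l^4\le n/m+3(n/m)^2\le4(n/m)^2$. By H\"older's inequality $\E|Y_l|\ge\frac12\sqrt{n/m}$. Hence
\[
\E\|Y\|_1\ge\tfrac12\sqrt{nm},\qquad \E\|Y\|_2^4\le m\sum_l\E Y_l^4\le4n^2 .
\]
For $v\in[-1,1]^m$, let $q_v(l,\pm1)=(1\pm v_l)/2$. Then $q_v(\cP)=\frac12$ and $q_v(S)=\frac12+\langle v,Y\rangle/(2n)$. The analyst asks $q_{v_1},\dots,q_{v_k}$ for independent uniform vectors $v_i$, computes $\hat Y=\E[Y\mid\Pi]$, and uses $v=\mathrm{sign}(\hat Y)$ as the test. The bias is $\E\|\hat Y\|_1/(2n)$. If $\E\|Y-\hat Y\|_2^2\le n/16$, then $\E\|Y-\hat Y\|_1\le\frac14\sqrt{nm}$, and the bias is at least $\frac18\sqrt{m/n}\ge\alpha$.

Suppose instead that $\E\|Y-\hat Y\|_2^2>n/16$. We will show that $k$ is small. Fix $i\le k$, resample the dataset from its posterior given the first $i-1$ rounds, and let $Y'$ be the resulting copy of $Y$. Expected posterior variance is nonincreasing in time, so $\E\|Y-Y'\|_2^2\ge n/8$. By the Bayesian Resampling Lemma $Y'$ is distributed as $Y$, so $\E\|Y-Y'\|_2^4\le64n^2$. By the Paley--Zygmund inequality, $\|Y-Y'\|_2\ge\sqrt n/4$ with probability at least $c$.

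Let $\bar f$ be the density of $a_i$ given $q_i$ and the earlier rounds. Using $\KL\geq H^2$, the triangle inequality, and then parts (1) and (2) of Lemma \ref{lem:h},
\[
I(S;a_i\mid\Pi_{<i},q_i)\ge\E H^2(f_{q_i(S)},\bar f)\ge\tfrac14\E H^2\big(f,f_{\langle v_i,Y-Y'\rangle/(2n)}\big)\ge c_1h(1/\sqrt n)
\]
for an absolute constant $c_1>0$. Therefore
\begin{equation}\label{eq:infolower}
I(S;\Pi)\ge c_1k\,h(1/\sqrt n).
\end{equation}

The transcript depends on $S$ only through $Y$, whose coordinates are integers of variance $n/m$. So $I(S;\Pi)\le\frac m2\ln(2\pi e(\frac nm+\frac1{12}))\le Cm\ln(1/\alpha)$. Together with \eqref{eq:infolower}, this proves the first upper bound.

For the second, note that $h^*(t/2)=h^*(t)-h(t)\le(1-1/K)h^*(t)$ for $t\le1/\sqrt n$. We can therefore choose $\epsilon\le\frac12$ with $\ln(1/\epsilon)\le CK\ln(2K)$ such that $C_2h^*(\epsilon/\sqrt n)\le\frac{c_1}2h(1/\sqrt n)$. Let $W=Y+\epsilon\sqrt{n/m}\,G$ for an independent standard Gaussian vector $G$, and let $\hat q_i=\frac12+\langle v_i,W\rangle/(2n)$. Given $v_i$, the error $q_i(S)-\hat q_i$ is a centered Gaussian of variance at most $\epsilon^2/n$. The capacity formula for the Gaussian channel and Lemma \ref{lem:predict} give
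\[
I(S;\Pi)\le I(S;W)+I(S;\Pi\mid W)\le\tfrac m2\ln(1+\epsilon^{-2})+\tfrac{c_1}2k\,h(1/\sqrt n).
\]
Comparing with \eqref{eq:infolower} yields $k\,h(1/\sqrt n)\le CmK\ln(2K)$.
\end{proof}

With Lemma \ref{lem:h}(3), the theorem identifies the densities that achieve the quadratic rate. No regularity assumption is needed.

\begin{corollary}
Fix a density $f$ and a sufficiently small $\alpha>0$. If $f$ has finite Fisher information, then $\klin(\alpha)=\Theta(n^2)$. Otherwise $\klin(\alpha)=o(n^2)$.
\end{corollary}

\subsection{Low Sensitivity Queries}\label{sec:low}

For low sensitivity queries, every scale between $1/(\alpha n)$ and $\alpha$ plays a role.

\begin{theorem}[Low Sensitivity Queries]\label{thm:low}
For every density $f$ and all $C/\sqrt n\le\alpha\le c$,
\[
c\max_{j}\frac{j}{h^*(j/(\alpha n))}\le\klow(\alpha)\le C\sum_{j}\frac{j}{h(j/(\alpha n))},
\]
where $j$ ranges over the powers of two $1,2,4,\dots$ that are at most $\alpha^2n$.
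\end{theorem}

For regular noise the two sides differ by a factor $O(\log n)$. If $h(t)=\Theta(t^\gamma)$ with $\gamma\ne1$, the sum is geometric and they differ by a constant factor.

We begin with the guarantee. A random half of the records no longer predicts the query. Instead we hide a block of $r$ records and predict the query by averaging over that block. The prediction gets worse as the transcript reveals more about the block, so we have to control a feedback loop.

\begin{lemma}\label{lem:lowupper}
Let $1\le j\le r\le n$ be integers and let $t=\sqrt{rj}/n$. If $8C_1k\,h^*(t)\le j$, then every analyst asking $k\ge1$ low sensitivity queries, with a low sensitivity test, satisfies $\E|q^\star(S)-q^\star(\cP^n)|\le20\sqrt{j/r}$.
\end{lemma}

\begin{proof}
Fix a block $B\subseteq[n]$ of size at most $r$, and condition on the records outside it. Let $\hat q_i$ be the mean of $q_i$ when the records in $B$ are drawn afresh from $\cP$. With $g$ from Lemma \ref{lem:one}, define
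\[
L_i=\sum_{l\le i}\ln\frac{f(a_l-q_l(S))}{g(a_l-\hat q_l)},\qquad G_i=\max_{0\le l\le i}(-L_l),\qquad V_i=e+\frac{L_i+G_i}{j}\ge e .
\]
Here $e^{L_i}$ is the density of $(S_B,a_1,\dots,a_i)$ with respect to a simulation that answers with $\hat q_l$ plus noise from $g$. In the simulation, $S_B$ is independent of the answers. Also $e^{-L_i}$ is a nonnegative supermartingale starting at $1$, so $\Pr[G_k\ge y]\le e^{-y}$ and $\E G_k\le1$.

Let $D$ be any function of the block, selected using the first $i$ answers, that has sensitivity $1/n$ and mean zero under $\cP^B$. McDiarmid's inequality says that $\Pr[|D|\ge y]\le2e^{-2n^2y^2/r}$ in the simulation, so $e^{n^2D^2/r}$ has expectation at most $3$ there. In the real interaction, it follows that $\E\exp(n^2D(S_B)^2/r-L_i)\le3$. Setting $\xi=\max\{0,n^2D(S_B)^2/r-L_i\}$, we obtain
\begin{equation}\label{eq:dev}
e+D(S_B)^2/t^2\le V_i+\xi,\qquad \E e^\xi\le4 .
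\end{equation}

Apply this at time $i-1$ to $D=q_i-\hat q_i$. If $e\le w\le V+\xi$ and $V\geq e$, then $w\ln w\le4V\ln V+4\xi^2$. So Lemma \ref{lem:one} and our assumption on $k$ give
\[
\frac1j\,\E[L_i-L_{i-1}\mid S,\Pi_{<i}]=\frac1j\KL(f_{D(S_B)}\|g)\le\frac{V_{i-1}\ln V_{i-1}+\xi^2}{2k}.
\]
We absorb the logarithm by tracking a decreasing power of $V_i$. Let $\theta_i=1-i/(2k)$. By concavity, $V_i^{\theta_i}\le V_{i-1}^{\theta_i}+\theta_iV_{i-1}^{\theta_i-1}(V_i-V_{i-1})$. Since $V_{i-1}^{\theta_i-1}\le1$, $G_i\geq G_{i-1}$ and $\E\xi^2\le8$,
\[
\E V_i^{\theta_i}\le\E\Big[V_{i-1}^{\theta_i}\Big(1+\frac{\ln V_{i-1}}{2k}\Big)\Big]+\frac4k+\E[G_i-G_{i-1}]\le\E V_{i-1}^{\theta_{i-1}}+\frac4k+\E[G_i-G_{i-1}].
\]
Summing gives $\E\sqrt{V_k}\le e+4+1<8$. By \eqref{eq:dev}, any $D$ as above that is selected using the whole transcript satisfies $\E|D(S_B)|\le10t$.

Finally, split $[n]$ into $\lceil n/r\rceil\le2n/r$ blocks of size at most $r$. Let $\bar q_b(S)$ be the mean of $q^\star$ when the first $b$ blocks are kept and the others are drawn afresh. Then $q^\star(S)-q^\star(\cP^n)=\sum_b(\bar q_b(S)-\bar q_{b-1}(S))$. Given the transcript and the other blocks, the $b$th term is a function $D$ of block $b$ of the kind just considered. The total is at most $(2n/r)\cdot10t=20\sqrt{j/r}$ in expected absolute value.
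\end{proof}

For the attack, each record consists of $2^m$ independent fair bits, called attributes, indexed by $v\in\{0,1\}^m$. Let $T_v$ be the number of records in which attribute $v$ equals $1$. The analyst will look for the attribute with the largest count. The next lemma says that its lead over a competitor grows with the length of the prefix that their indices share. The proof is a binomial calculation, given in Appendix \ref{app:low}.

\begin{lemma}\label{lem:gap}
There is an absolute constant $c_2>0$ such that the following holds for $1\le m\le cn$, with $\Delta=c_2\sqrt{n/m}$. With probability at least $1/24$ there is an index $v^*$ such that $T_{v^*}\ge n/2+m\Delta$, and $T_v\le T_{v^*}-l\Delta$ for every $l\in[m]$ and every $v$ that first differs from $v^*$ at position $l$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:low}]
For the lower bound on $\klow$, fix $j\le\alpha^2n$. Apply Lemma \ref{lem:lowupper} with $j'=\lceil j/1000\rceil$ and $r=\lceil401j'/\alpha^2\rceil$. We have $r\le n$ because $\alpha^2n$ is large, and $\sqrt{rj'}/n\le21j/(\alpha n)$. By Lemma \ref{lem:h}(1), the hypothesis holds whenever $k\le cj/h^*(j/(\alpha n))$. Jensen's inequality then bounds the posterior shift by $20\sqrt{j'/r}<\alpha$.

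For the upper bound, take $m=\lceil C_3\alpha^2n\rceil$ for a large constant $C_3$. The analyst works in stages $j=1,2,4,\dots\le m$. Stage $j$ starts with a guess for the first $j-1$ bits of $v^*$ and guesses the next $j$ bits, or as many as remain.

Let $h_j=h(j\Delta/n)$, and choose $0<u\le j\Delta/n$ with $H^2(f,f_u)=h_j$. The stage consists of $k_j=\lceil9j/h_j\rceil$ queries. For each query, the analyst colors each of the at most $2^j$ possible continuations red or blue, independently and uniformly. This splits the attributes that extend the current guess into a red set $R$ and a blue set $B$. Write $T_R=\max(\{n/2\}\cup\{T_v:v\in R\})$, and define $T_B$ in the same way. The query is
\[
q(S)=\frac12+\frac1{2n}\,\mathrm{clip}_{[-nu,\,nu]}(T_R-T_B),
\]
where clip denotes projection onto the interval. One record changes $T_R-T_B$ by at most $2$, so $q$ has low sensitivity.

Suppose that $S$ lies in the event of Lemma \ref{lem:gap} and the current guess is correct. Then $T_{v^*}$ exceeds both $n/2$ and every remaining competitor by at least $j\Delta\ge nu$. So $q(S)$ equals $\frac12+\frac u2$ if $v^*$ is red and $\frac12-\frac u2$ if it is blue. The analyst picks the continuation under which the stage's answers are most likely in this model. Fix a wrong continuation. On each query its color differs from the true one with probability $\frac12$, so the square root of its likelihood ratio against the truth has expectation $\frac12+\frac12(1-h_j/2)=1-h_j/4$. By independence, Markov's inequality and a union bound, the stage fails with probability at most $2^je^{-k_jh_j/4}\le4^{-j}$. These probabilities sum to at most $\frac13$. So with probability at least $\frac1{24}\cdot\frac23=\frac1{36}$, the final guess $\hat v$ has $T_{\hat v}\ge n/2+m\Delta$.

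The test is the linear query $q^\star(S)=T_{\hat v}/n$. We must check that failures do not cancel this gain. The transcript depends on $S$ only through the values $\max\{T_v,n/2\}$, and the counts are independent. So conditioned on $T_{\hat v}\le n/2$, the count $T_{\hat v}$ is a binomial conditioned to be at most $n/2$, whose mean is at least $n/2-\sqrt n/2$. The bias is therefore at least
\[
\frac{m\Delta}{36n}-\frac1{2\sqrt n}=\frac{c_2}{36}\sqrt{\frac mn}-\frac1{2\sqrt n}\ge\alpha
\]
when $C_3$ is large enough.

It remains to count queries. Since $\Delta/n\ge c/(\alpha n)$, Lemma \ref{lem:h}(1) gives $k_j\le Cj/h(j/(\alpha n))$. Only constantly many stages have $j>\alpha^2n$. As $h$ is nondecreasing, each of them costs at most a constant times the last term of the stated sum.
\end{proof}

\begin{remark}
Little is lost without regularity. If $h(t)=O(t^\gamma)$ for some $\gamma>0$, then $h^*(t)=O(h(t)\log(2/t))$, because $h(t)=\Omega(t^2)$. Both theorems are then tight up to logarithmic factors. This includes every density of bounded variation, since $H^2(f,f_u)\le\|f-f_u\|_1=O(|u|)$.
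\end{remark}

\section{Applications: Uniform Noise}\label{sec:app}

Consider the mechanism that rounds $q_i(S)$ to the nearest point of a grid of spacing $2b$, with a fresh uniformly random offset for each query. Its answer is distributed as $q_i(S)$ plus uniform noise on $[-b,b]$. For every finite $\epsilon$, it fails to be $(\epsilon,\delta)$-differentially private unless $\delta\ge1-e^{-k/(2bn)}$. For this mechanism we can strengthen Theorem \ref{thm:lin} to a high probability bound with explicit constants. The proof uses multiplicative weights, in the style of \cite{HR10}, purely for analysis. Its last step is the kind of H\"older bound used in \cite{EGI21}.

\begin{theorem}\label{thm:unif}
With uniform noise on $[-b,b]$, for every $\cP$, every analyst asking $k$ linear queries, and every $t>0$,
\[
\Pr\Big[\max_i|a_i-q_i(\cP)|\ge b+t\Big]\le2\exp\Big(\frac kb\sqrt{\frac{3\pi}{8n}}-\frac43nt^2\Big).
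\]
In particular, with $b=\alpha/3$, all answers are within $\alpha$ of their population values with probability at least $1-\beta$, provided that
\[
k\le0.3\,\alpha\sqrt n\,\big(0.59\,\alpha^2n-\ln(2/\beta)\big).
\]
\end{theorem}

\begin{proof}
Fix the analyst's coins, so that a transcript $\pi$ is determined by its answers. Let $A_\pi$ be the set of datasets with $|a_i-q_i(S)|\le b$ for all $i$. We first bound the prior probability of $A_\pi$. Starting from $\cP_0=\cP$, define
\[
y_i=a_i-q_i(\cP_{i-1}),\qquad z_i=\mathrm{sign}(y_i)\max\{|y_i|-b,0\},\qquad d\cP_i\propto e^{4z_iq_i}\,d\cP_{i-1}.
\]
Every $S\in A_\pi$ satisfies $z_i(q_i(S)-q_i(\cP_{i-1}))\ge z_i^2$. Applying Hoeffding's lemma to the normalizing constant, we get for such $S$ that
\[
\ln\frac{d\cP_i^n}{d\cP_{i-1}^n}(S)\ge4nz_i\big(q_i(S)-q_i(\cP_{i-1})\big)-2nz_i^2\ge2nz_i^2 .
\]
Since $\cP_k^n(A_\pi)\le1$, it follows that $\cP^n(A_\pi)\le\exp(-2n\sum_iz_i^2)$.

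Let $q^\star$ be the query in $\pi$ that maximizes $|a_i-q_i(\cP)|$, and let $B_\pi=\{S:|q^\star(S)-q^\star(\cP)|\ge t\}$. Hoeffding's inequality gives $\cP^n(B_\pi)\le2e^{-2nt^2}$. The event in the theorem implies $S\in B_\Pi$. Using $\cP^n(A_\pi\cap B_\pi)\le\cP^n(A_\pi)^{1/3}\cP^n(B_\pi)^{2/3}$,
\[
\Pr[S\in B_\Pi]=\frac1{(2b)^k}\int\cP^n(A_\pi\cap B_\pi)\,da\le\frac{2e^{-4nt^2/3}}{(2b)^k}\int e^{-\frac23n\sum_iz_i^2}\,da .
\]
Each $y_i$ is $a_i$ minus a function of the earlier answers. Integrating over $a_k,\dots,a_1$ in turn, each variable contributes a factor $2b+\sqrt{3\pi/(2n)}$. The first claim follows from $1+x\le e^x$, and the second from taking $t=2\alpha/3$.
\end{proof}

For $\alpha=0.1$, $\beta=0.05$ and $n=10^5$, the theorem allows more than $5{,}500$ queries. Sample splitting, analyzed with Hoeffding's inequality and a union bound, allows about $220$. Theorem 4.3 of \cite{JLNRSS20} allows about $150$ for the Gaussian mechanism. These numbers compare guarantees only: by Theorem \ref{thm:lin}, Gaussian noise is asymptotically the better defense.

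\begin{remark}
The rate $\alpha^3n^{3/2}$ is tight for this mechanism when $C/\sqrt n\le\alpha\le c$ and $\beta$ is a small constant. Here $h(t)=t/b$ for $t\le2b$, so Lemma \ref{lem:linattack} applies with $K=2$. After $O(\alpha^3n^{3/2})$ queries it finds a test of bias at least $4\alpha$. The test's deviation $q^\star(S)-q^\star(\cP)$ has second moment at most $\E\|Y\|_1^2/(4n^2)=O(\alpha^2)$. So it exceeds $2\alpha$ with constant probability, and then the answer to the test is off by more than $\alpha$.
\end{remark}

\section{Discussion}

Privacy depends on how the noise responds to shifts of size $1/n$. Posterior sensitivity for linear queries depends on how it responds to shifts of size $1/\sqrt n$, the sampling error. When $h$ is quadratic the choice of scale makes no difference, which is why the distinction does not appear for Gaussian or Laplace noise. For rougher noise, Theorem \ref{thm:low} shows that linearity is essential. No argument that uses only the sensitivity of the queries can prove the $n^{3/2}$ bound for uniform noise.

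Some questions remain. We have not closed the gap between the maximum and the sum in Theorem \ref{thm:low}, so for uniform noise we know $\klow$ only up to a factor of $\log n$. For general noise we control the shift in expectation, and we prove exponential tails only in the uniform case. Finally, our attacks are information theoretic, and the second uses exponentially many attributes. We do not know whether a computationally bounded analyst can gain as much from nonlinear queries.

\appendix

\section{Details from Section \ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma \ref{lem:h}]
For (1), split a shift of size at most $\lambda t$ into $\lceil\lambda\rceil$ equal steps and use the triangle inequality for $H$.

For the other parts, let $\mu$ be the probability measure whose density is the squared modulus of the unitary Fourier transform of $\sqrt f$. By Plancherel's theorem,
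\[
H^2(f,f_u)=2\int(1-\cos\omega u)\,d\mu(\omega),\qquad\text{so}\qquad h(t)\le\int\min\{4,\omega^2t^2\}\,d\mu(\omega).
\]
For (2), the inequality $|\sin y/y|\le(1+y^2/3)^{-1/2}$ gives
\[
\E\cos(\omega\langle v,z\rangle)=\prod_l\frac{\sin\omega z_l}{\omega z_l}\le\Big(1+\frac{\omega^2\|z\|_2^2}3\Big)^{-1/2}\le1-c\min\{4,\omega^2\|z\|_2^2\}.
\]
Now integrate against $\mu$. For (3), the Fisher information is finite exactly when $\int\omega^2d\mu<\infty$, in which case $h(t)=O(t^2)$. Part (1) gives $h(t)\ge t^2h(1)/4$ for $t\le1$, and $h(1)>0$ because no density is periodic. If the integral is infinite, Fatou's lemma gives $H^2(f,f_t)/t^2\to\infty$.
\end{proof}

\paragraph{The entries of Table \ref{tab}}
Gaussian and Laplace densities have finite Fisher information. Next let $f\propto(1-z^2)^{\gamma-1}$ on $(-1,1)$ with $0<\gamma<2$. A shift by $t$ moves mass $\Theta(t^\gamma)$ out of the support, so $h(t)=\Omega(t^\gamma)$. For $|u|\le t$, points within $2t$ of an endpoint contribute $O(t^\gamma)$ to $H^2(f,f_u)$. At distance $x$ from the nearer endpoint, $(\sqrt f)'$ is $O(x^{(\gamma-3)/2})$, so the remaining points contribute $O(t^2\int_t^1x^{\gamma-3}dx)=O(t^\gamma)$. Uniform noise is the case $\gamma=1$, and the same calculation applies to a Gaussian truncated to a fixed interval. The last two columns now follow from Theorems \ref{thm:lin} and \ref{thm:low}.

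For the privacy column, consider the transcript distributions on two neighboring datasets. Integrating out one round at a time shows that their Hellinger affinity $1-H^2/2$ is at least $(1-h(1/n)/2)^k$. Repeating a suitable linear query on a suitable pair attains this bound. So the number of queries needed to reach total variation distance $1/2$ is $\Theta(1/h(1/n))$.

\section{Details from Section \ref{sec:low}}\label{app:low}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
Let $N=2^m$ and $s=\sqrt{n/m}$; we may assume that $s$ exceeds any fixed constant. Let $T\sim\mathrm{Bin}(n,\frac12)$, and write $p(y)=\Pr[T=y]$ and $F(y)=\Pr[T\ge y]$. Let $\tau$ be the least integer with $F(\tau)\le1/(6N)$. By Hoeffding's inequality $\tau\le n/2+2\sqrt{nm}$, so $\tau+s\le n/2+3n/s$. For integers $1\le y\le\tau+s$,
\[
\frac{p(y)}{p(y-1)}=\frac{n-y+1}{y}\ge1-\frac{12}s .
\]
Hence for $1\le y\le\tau$ we have $F(y)\ge s(1-12/s)^{s+1}p(y-1)\ge s\,p(y-1)/C_0$, for an absolute constant $C_0$. It follows that
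\begin{equation}\label{eq:hazard}
F(y-1)\le e^{C_0/s}F(y)\qquad\text{for all integers }y\le\tau .
\end{equation}
Set $c_2=\ln(3/2)/C_0$, so that $e^{C_0\Delta/s}=3/2$. We draw three conclusions from \eqref{eq:hazard}.

First, $F(\tau)\ge F(\tau-1)/2\ge1/(12N)$. Second, $F(\lfloor n/2\rfloor)\ge\frac12$ forces $\tau-\lfloor n/2\rfloor\ge(s/C_0)\ln(3N)$, and so $\tau\ge n/2+m\Delta$. Third, $\Pr[T>\tau-l\Delta]\le(3/2)^l/(6N)$ for every $l\ge1$.

For an index $v^*$, let $E_{v^*}$ be the event that $T_{v^*}\ge\tau$ and that $T_v\le\tau-l\Delta$ whenever $v$ first differs from $v^*$ at position $l$. For each $l$ there are $N2^{-l}$ such indices $v$. The counts are independent, so
\[
\Pr[E_{v^*}]\ge\frac1{12N}\Big(1-\frac16\sum_{l\ge1}\Big(\frac34\Big)^l\Big)=\frac1{24N}.
\]
These $N$ events are disjoint, because $v^*$ is the unique maximizer on $E_{v^*}$. Each of them implies the conclusion of the lemma.
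\end{proof}

\end{document}
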